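\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}

\title{An Exact Risk Comparison for Vertex Degree Estimates\\ in a Sampled Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the vertices of a network are sampled with probability $p$, the usual estimate of a degree is the observed degree divided by $p$. Ganguly and Kolaczyk stated that their univariate risk minimizer has smaller quadratic risk than this estimate whenever the true degree exceeds $(1-p)/p$, and supported the statement by Taylor approximations. We prove it in full, endpoint included, in a few lines. Averaging over whether a single neighbor is sampled writes the difference of the risks as the expectation of a quantity that is always negative. Separately, we show that the companion statement for their multivariate risk minimizer is false.
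\end{abstract}

\section{Introduction}

Large networks are often seen only through a sample, and sampling distorts even their most basic summaries. Under \emph{induced subgraph sampling}, each vertex is kept independently with probability $p$, and an edge is seen only if both of its ends are kept. A sampled vertex thus shows only part of its neighborhood, and its true degree has to be estimated. The natural benchmark is the method of moments estimator (MME), which divides the observed degree by $p$.

Ganguly and Kolaczyk~\cite{GK} proposed frequentist and Bayes alternatives to the MME. Their Bayes approach has since been carried over to edge sampling~\cite{Arnold}, and degrees have also been estimated with the help of dynamics on the network~\cite{Jiang}. For the related problem of recovering the degree distribution, see~\cite{Zhang}. At a single vertex, the task is the classical one of estimating a binomial index with known success probability; see~\cite{SA,ZW} for admissibility results.

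In this paper, we take up the first main result of~\cite{GK}, Proposition 3.1 there: in any network, the univariate risk minimizer improves on the MME at every vertex of degree greater than $(1-p)/p$. The only earlier argument known to us is the original one. It expands the estimator in powers of the reciprocal of the observed degree, approximates a bias, a variance and a covariance in turn, and then solves a quadratic inequality. The remainders are not bounded, and the reciprocal moments involved are not finite, since the observed degree can be zero.

Our proof needs no expansion, evaluates no moments and has no cases. We single out one neighbor of the vertex and average over whether it is sampled. This leave-one-out device is standard in the Stein--Chen method~\cite{Chen,Ehm}, and identities of the same kind have long been used to compare risks~\cite{Hudson,Hwang}. What we add is the observation that, if the averaging is applied to the squared correction as well as to the cross term, the comparison holds pointwise.

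The other main frequentist result of~\cite{GK}, Proposition 3.2 there, concerns a multivariate estimator. It cannot be proved as stated, and we give a counterexample, which plays no part in the univariate proof. The statements in~\cite{GK} about Bayes estimators are not revisited here.

\section{Degree Estimation Methods}

We keep the notation of~\cite{GK}. The true network $G^0$ is a fixed simple undirected graph, and $G^*$ is an induced subgraph sample with vertices $1,\dots,n$. The sampling proportion $p\in(0,1)$ is known, and $q=1-p$. The vectors $\dd^0$ and $\dd^*$ list the true and observed degrees of the sampled vertices. Given that vertex $i$ is sampled, $d_i^*\sim B(d_i^0,p)$, and the MME is $\hat d_i^{\rm MME}=d_i^*/p$. Estimators are judged by the risk $\R(\hat\theta,\theta)=\E\|\hat\theta-\theta\|^2$. Its restriction to a class $\mathcal A$ of sampled graphs is $\R_{\mathcal A}(\hat\theta,\theta)=\E\big[\|\hat\theta-\theta\|^2\, I(G^*\in\mathcal A)\big]$.

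\subsection{Univariate Risk Minimizer}

The bias-corrected univariate estimator of~\cite{GK} is
\begin{equation}\label{eq:uni}
\hat d_{i,\rm u}=\frac{(d_i^*)^2}{p(d_i^*+q)}+\frac qp
=\frac{d_i^*}{p}+\frac{q^2}{p(d_i^*+q)} .
\end{equation}
The second form shows it to be the MME plus a correction that decreases with the observed degree.

\subsection{Multivariate Risk Minimizer}

Let $\mathscr D^*$ be the matrix counting common neighbors in $G^*$, with the observed degrees on its diagonal, and put $M=\dd^*\dd^{*T}+\mathscr D^*$. The multivariate estimator of~\cite{GK} is $\hat\dd_{\rm m}=p^{-1}\dd^*\dd^{*T}M^{-1}\dd^*$. It too has a simpler form.

\begin{lem}\label{lem:shrink}
The matrix $M$ is invertible exactly when the adjacency matrix of $G^*$ is, and in that case $\hat\dd_{\rm m}=\frac{n}{n+1}\,\hat\dd^{\rm MME}$.
\end{lem}

\section{Risk Analysis}

We now compare each estimator with the MME. All proofs are in the supplementary material below.

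\subsection{Risk of the Univariate Estimate}

The following is the main result.

\begin{prop}\label{prop:uni}
If $d_i^0\ge\frac{1-p}{p}$, then $\R\big(\hat d_{i,\rm u},d_i^0\big)<\R\big(\hat d_i^{\rm MME},d_i^0\big)$.
\end{prop}

This is Proposition 3.1 of~\cite{GK}, with the case $d_i^0=(1-p)/p$ added. It is read off from an exact formula. For any $d=d_i^0\ge1$, if $Y-q\sim B(d-1,p)$, then
\begin{equation}\label{eq:exact}
\R\big(\hat d_{i,\rm u},d\big)-\R\big(\hat d_i^{\rm MME},d\big)
=\frac{q^4}{p^2}\,
\E\left[\frac{1}{Y(Y+1)}\left(1+\frac qY-\frac p{Y+1}-\frac{2dp}{q}\right)\right].
\end{equation}
The first three terms in parentheses are the cost of the correction in \eqref{eq:uni}, and they total less than $2$ because $Y\ge q$. The last is the gain from its negative correlation with the MME, and this reaches $2$ exactly at $d=q/p$. As an illustration, take $d=1$ and $p=1/2$. The MME takes the values $0$ and $2$ and has risk $1$, while $\hat d_{i,\rm u}$ takes the values $1$ and $7/3$ and has risk $8/9$. Formula \eqref{eq:exact}, with $Y=1/2$, gives the difference $-1/9$.

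The formula also shows that the threshold is right to within a factor of two. If $1\le d\le q/(2p)$, then $q>p$ and $2dp/q\le1$. The expression in parentheses is then positive, and the MME is strictly better.

\subsection{Risk of the Multivariate Estimate}

Fix $n$ and $\alpha_0\in(0,1]$. Let $\mathcal A$ consist of the sampled graphs on $n$ vertices, none isolated, for which normalized eigenvectors $\vv_1,\dots,\vv_n$ of $M$ and the number of edges $e$ satisfy
\begin{equation}\label{eq:class}
\one^T\vv_j\ge\sqrt n\,\alpha_0\ \text{ for all } j,
\qquad
\frac{n^3\alpha_0^2}{e\left(\frac{2e}{n-1}+n\right)}\ \ge\ 1-\frac{q\,\lambda_{\min}(\mathscr D)}{\|\dd^0\|^2}.
\end{equation}
Here $\mathscr D$ is the common-neighbor matrix, whose true and sampled versions will coincide in our example. Proposition 3.2 of~\cite{GK} asserts that the risk of $\hat\dd_{\rm m}$ restricted to $\mathcal A$ is at most that of the MME.

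\begin{prop}\label{prop:multi}
There exist $G^0$, $p$, $n$ and $\alpha_0$ for which $\mathcal A$ is nonempty and
$\R_{\mathcal A}\big(\hat\dd_{\rm m},\dd^0\big)>\R_{\mathcal A}\big(\hat\dd^{\rm MME},\dd^0\big)$.
\end{prop}

The reason is that when $p$ is close to $1$ and every vertex is observed, the factor $n/(n+1)$ shrinks too far. The work lies in finding any graph at all that satisfies \eqref{eq:class}.

\section{Discussion \& Future Research}

We have obtained the univariate comparison of~\cite{GK} from one exact identity. Only the binomial law of the observed degree is used, so the result holds for any design that produces this law. Two questions remain. First, \eqref{eq:exact} leaves the sign of the risk difference undecided for degrees between $q/(2p)$ and $q/p$, and it would be useful to locate the crossing. Second, Lemma~\ref{lem:shrink} shows that the multivariate estimator does not in fact use the common-neighbor counts. It is natural to ask for an estimator that provably benefits from them.

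\appendix

\section{Supplementary Material: Proof of the Main Result}

\subsection{Proof of Proposition \ref{prop:uni}}

\begin{proof}
Let $d=d_i^0$, which is at least $1$. Write $X=d_i^*=I_1+\dots+I_d$, where the independent Bernoulli($p$) variables $I_k$ record which neighbors of $i$ are sampled. By \eqref{eq:uni}, the difference of the two risks is
\[
\R\big(\hat d_{i,\rm u},d\big)-\R\big(\hat d_i^{\rm MME},d\big)
=\frac{2q^2}{p^2}\,\E\frac{X-dp}{X+q}+\frac{q^4}{p^2}\,\E\frac1{(X+q)^2}.
\]
Put $Y=q+I_2+\dots+I_d$, so that $X+q=Y+I_1$. Using the symmetry of the $I_k$ and averaging over $I_1$,
\begin{align*}
\E\frac{X-dp}{X+q}&=d\,\E\frac{I_1-p}{Y+I_1}
=d\,\E\left[\frac{pq}{Y+1}-\frac{pq}{Y}\right]
=-\E\frac{dpq}{Y(Y+1)},\\[1mm]
\E\frac1{(X+q)^2}&=\E\left[\frac q{Y^2}+\frac p{(Y+1)^2}\right]
=\E\left[\frac1{Y(Y+1)}\left(1+\frac qY-\frac p{Y+1}\right)\right].
\end{align*}
Substituting gives \eqref{eq:exact}. Its right side is negative, because $Y\ge q$ and $d\ge q/p$ imply
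\[
1+\frac qY-\frac p{Y+1}<2\le\frac{2dp}{q}. \qedhere
\]
\end{proof}

\section{Supplementary Material: The Multivariate Counterexample}

\subsection{Proof of Lemma \ref{lem:shrink}}

\begin{proof}
If $A$ is the adjacency matrix of $G^*$, then $\dd^*=A\one$ and $\mathscr D^*=A^2$, so $M=A(I+\one\one^T)A$. The middle factor is positive definite and maps $\one$ to $(n+1)\one$. Hence $M$ is invertible exactly when $A$ is, and then $\dd^{*T}M^{-1}\dd^*=\one^T(I+\one\one^T)^{-1}\one=n/(n+1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:multi}}

We use two standard tools, equitable partitions~\cite{GR} and the eigenvalue equation for a rank-one update~\cite{Golub}. The calculations are given in full.

\begin{proof}
\emph{Step 1: Reduction.} For a graph with $n$ vertices, $e$ edges and adjacency matrix $A$, put
\[
\dd=A\one,\qquad M=A^2+\dd\dd^T,\qquad a=\frac e{n^2}\left(\frac{2e}{n-1}+n\right).
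\]
Call the squared length of the projection of $\one$ onto a subspace the \emph{weight} of that subspace. We will construct a graph such that
\begin{equation}\label{eq:goal}
A \text{ is invertible},\qquad a\le1,\qquad
\text{each eigenspace } V \text{ of } M \text{ has weight at least } a\dim V .
\end{equation}
This suffices. In each eigenspace, choose an orthonormal basis whose members make equal acute angles with the projection of $\one$. Then $\one^T\vv_j\ge\sqrt a$ for all $j$. With $\alpha_0=\sqrt{a/n}$, the first condition in \eqref{eq:class} holds. So does the second, since its left side is $1$ and $\mathscr D$ is positive semidefinite. There is no isolated vertex, as $A$ is invertible. Take this graph as $G^0$. The only sample with $n$ vertices is $G^0$ itself, so by Lemma~\ref{lem:shrink} the restricted risks of $\hat\dd_{\rm m}$ and of the MME are
\[
p^n\left(\frac{n}{(n+1)p}-1\right)^2\|\dd\|^2
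\qquad\text{and}\qquad
p^n\left(\frac1p-1\right)^2\|\dd\|^2 .
\]
The first is larger when $p>(2n+1)/(2n+2)$.

\medskip
\emph{Step 2: The graph.} Let $r$ be a large odd integer, $s=(r^2-1)/4$ and $L=r+1$. To \emph{attach a triangle} to a vertex is to join it to both ends of a new edge; these ends are called \emph{tips}. Our graph has the following components.
\begin{itemize}
\item A graph $\Gamma$, made of a clique of $s$ \emph{hubs} with $2s$ triangles attached to each hub, two \emph{outer} cliques of size $L$, and a \emph{central} clique of size $3L$ completely joined to the hubs and to the outer cliques.
\item Two friendship graphs, that is, single vertices with $k$ triangles attached, for $k=r(r-1)/2$ and $k=r(r+1)/2$.
\item $m=\kappa s^2$ isolated edges, where $\kappa\in[3,4]$ will be chosen in Step 5.
\end{itemize}
All asymptotics are as $r\to\infty$, uniformly in $\kappa$. We have $n\sim(4+2\kappa)s^2$ and $an\sim e\sim(\frac{13}2+\kappa)s^2$. In particular $a<1$.

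\medskip
\emph{Step 3: The spectrum of $A$.} Let $W_\lambda$ be the weight of $\ker(A-\lambda I)$. The isolated edges have eigenvalues $\pm1$ and put all their weight, $2m$, at $+1$.

In a friendship graph, the vectors that vanish at the center and sum to zero form an invariant subspace with eigenvalues $\pm1$ and weight zero. The other two eigenvectors equal $1$ on the tips and $\lambda-1$ at the center, where $\lambda(\lambda-1)=2k$. Their weights are $(\lambda-1)(\lambda+1)^2/(2\lambda-1)$. Our two friendship graphs therefore supply the eigenvalues $r,\,1-r,\,r+1,\,-r$, each with weight $\sim r^2/2$.

Divide $\Gamma$ into four classes: tips, hubs, central vertices and outer vertices. The vectors summing to zero on each class form a subspace of weight zero, spanned by the following eigenvectors.
\begin{itemize}
\item Vectors of sum zero supported on one pair of adjacent tips, on the central clique, or on one outer clique have eigenvalue $-1$.
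\item Vectors of sum zero supported on the tips of one hub, and equal on adjacent tips, have eigenvalue $1$.
\item The difference of the indicators of the outer cliques has eigenvalue $L-1=r$.
\item Values $h_j$ of sum zero on the hubs, with $h_j/(\lambda-1)$ on the tips of hub $j$, give eigenvalue $\lambda$ when $\lambda^2-1=4s$. This gives $r$ and $-r$, each $s-1$ times.
\end{itemize}
The remaining four eigenvectors are constant on classes. Let $T,H,C,K$ be the sums of such a vector over the four classes, in the order above, and let $x=\lambda+1$. Then
\begin{equation}\label{eq:quot}
xT=2T+4sH,\quad xH=T+s(H+C),\quad xC=3L(H+C+K),\quad xK=L(2C+K).
\end{equation}
For $x\ne2,L$, a nonzero solution has $H\neq0$. With $H=1$ and $\xi=x/L$, the system becomes
\[
T=\frac{4s}{x-2},\qquad C=\frac xs-1-\frac4{x-2},\qquad K=\frac{2C}{\xi-1},\qquad C(\xi^2-4\xi-3)=3(\xi-1),
\]
and the eigenvector has weight
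\[
(T+1+C+K)^2\Big/\left(\frac{T^2}{4s^2}+\frac1s+\frac{C^2}{3L}+\frac{K^2}{2L}\right).
\]
One solution is $x=0$, with $(T,C,K)=(-2s,1,-2)$ and weight $\sim4s^2$. For $\xi$ near $-2$ or $3$ we have $C\to-1$ uniformly, and the last equation tends to $(\xi+2)(\xi-3)=0$. A change of sign gives solutions $x\sim-2r$ and $x\sim3r$. These have $|T|\asymp r$ and $K=O(1)$, hence weight $\asymp r^3$. The trace of \eqref{eq:quot} is $2+s+4L$, so the fourth solution is $x\sim s$. It has $T\to4$, $C=O(r^{-1})$ and $K=O(r^{-2})$, hence weight $\sim25s$.

Thus $A$ is invertible, and
\[
W_1=2m,\qquad W_{-1}\sim4s^2,\qquad W_r\sim W_{-r}\sim r^2/2 .
\]
The matrix $A^2$ has seven distinct eigenvalues $\mu_1<\dots<\mu_7$. The projection of $\dd$ onto the $j$th eigenspace has squared length $b_j=\mu_j(W_{\sqrt{\mu_j}}+W_{-\sqrt{\mu_j}})>0$, as follows.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
$\mu_j$ & $1$ & $(r-1)^2$ & $r^2$ & $(r+1)^2$ & $\sim4r^2$ & $\sim9r^2$ & $\sim s^2$\\
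\midrule
multiplicity & $n-2s-6$ & $1$ & $2s+1$ & $1$ & $1$ & $1$ & $1$\\
order of $b_j$ & $r^4$ & $r^4$ & $r^4$ & $r^4$ & $r^5$ & $r^5$ & $r^6$\\
\bottomrule
\end{tabular}
\end{center}

\medskip
\emph{Step 4: The multiple eigenvalues of $M$.} Eigenvectors of $A^2$ orthogonal to $\dd$ are eigenvectors of $M$. For $\lambda\in\{1,r\}$, those with eigenvalue $\lambda^2$ form a subspace of weight
\[
W_\lambda+W_{-\lambda}-\frac{(W_\lambda-W_{-\lambda})^2}{W_\lambda+W_{-\lambda}}
=\frac{4W_\lambda W_{-\lambda}}{W_\lambda+W_{-\lambda}} .
\]
For $\lambda=r$, this is $\sim4s$, and the dimension is $2s$. For $\lambda=1$, it is $\sim16\kappa s^2/(\kappa+2)$, which exceeds $an$ for large $r$. Indeed, $16\kappa/(\kappa+2)-\frac{13}2-\kappa$ is concave and is positive at $\kappa=3$ and $\kappa=4$. Both subspaces therefore meet the requirement in \eqref{eq:goal}. Together they have dimension $n-7$.

\medskip
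\emph{Step 5: The simple eigenvalues of $M$.} The equation
\begin{equation}\label{eq:sec}
\sum_{j=1}^7u_j=1,\qquad u_j=\frac{b_j}{z-\mu_j},
\end{equation}
has one root $z$ in each interval $(\mu_j,\mu_{j+1})$ and one above $\mu_7$. For each root, $\vv=(zI-A^2)^{-1}\dd$ satisfies $\dd^T\vv=1$, and so $M\vv=z\vv$. These are the remaining seven eigenvectors. Put
\[
g=\one^T\vv=\sum_\lambda\frac{\lambda W_\lambda}{z-\lambda^2},
\qquad
Q=\|\vv\|^2=\sum_\lambda\frac{\lambda^2W_\lambda}{(z-\lambda^2)^2}.
\]
The weight is $g^2/Q$, so it is enough to choose $m$ with $g^2\ge Q$ at all seven roots.

We first bound $Q$. For $i\ne j$, the triangle inequality and the table give
\[
\min(|u_i|,|u_j|)\le\frac{b_i+b_j}{|\mu_i-\mu_j|}=O(r^3).
\]
So all but at most one of the $u_j$ are $O(r^3)$, and by \eqref{eq:sec} all of them are. Moreover $u_7=O(r^2)$. This is immediate if $z\le\mu_7/2$; otherwise $u_1,\dots,u_6$ are $O(r)$, and \eqref{eq:sec} applies again. Using the table once more,
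\begin{equation}\label{eq:Q}
z^2Q=\sum_{j=1}^7\frac{(b_j+\mu_ju_j)^2}{b_j}=O(r^6).
\end{equation}

Now treat $w=W_1=2m$ as a real variable in $[6s^2,8s^2]$, with the other $W_\lambda$ fixed, and follow one root $z=z(w)>1$. The bound \eqref{eq:Q} holds throughout. Differentiating \eqref{eq:sec}, and using $Q\ge w/(z-1)^2$, we get
\[
0<\frac{dz}{dw}=\frac1{(z-1)Q}\le\frac{z-1}{w}.
\]
Hence $\zeta\le z-1\le\frac43\zeta$, where $\zeta=z(6s^2)-1$. Also,
\[
\frac{dg}{dw}=\frac1{z-1}\left(1-\frac1Q\sum_\lambda\frac{\lambda W_\lambda}{(z-\lambda^2)^2}\right)\ge\frac1{2(z-1)}\ge\frac{3}{8\zeta}.
\]
Here the sum is at most $Q/2$, because $W_1-W_{-1}\le\frac12(W_1+W_{-1})$ for large $r$, and $\lambda\le\lambda^2/2$ for every eigenvalue other than $\pm1$. By \eqref{eq:Q}, the inequality $g^2<Q$ forces $|g|=O(r^3/\zeta)$. By the bound on $dg/dw$, this confines $w$ to an interval of length $O(r^3)$. The seven roots together thus exclude only $O(r^3)$ of the $s^2+1\asymp r^4$ integers $m\in[3s^2,4s^2]$. For large $r$ some $m$ remains, and the corresponding graph satisfies \eqref{eq:goal}.
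\end{proof}

\end{document}
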